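# The Price of Pre-Planning Safety Stock in Lost-Sales Production-Inventory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare lost-sales policies whose safety stocks are fixed before the horizon begins with the optimal adaptive policy. Demand may be correlated and nonstationary. Deliveries may have either sign, a convention that becomes exact in the high-volume limit. Let $\eta$ be the largest holding cost over a lead time, including the delivery period, divided by the lost-sales penalty. If future forecast errors are independent of current information, a pre-planned base-stock rule costs at most $1/(1-e^{-1/(1+\eta)})$ times the optimum. The limit $e/(e-1)$ as $\eta\to0$ is best possible. The upper bound also holds in the classical average-cost model with i.i.d. demand and nonnegative orders. If each forecast revision is independent of earlier information, a wider class of pre-planned rules is within a factor 10 of optimal for all lead times and costs. For stationary forecast errors with finite variance, and a penalty at least twice the holding cost, we also estimate the optimal cost by an expected maximum of these errors.

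## 1. Introduction

The problem we study is whether the safety stock of a lost-sales system can be planned before the season starts. With backorders the answer is familiar. When forecast errors are independent of what is known, and supply can be adjusted freely, it is optimal to supply the current forecast plus a safety stock computed in advance. Under lost sales this fails. The stock available when an order arrives depends on which of the intervening demands were lost, so the best safety stock depends on the whole pipeline and on all current forecasts.

Lu, Squillante and Yao [13] considered pre-planning for high-volume systems. They set cumulative supply equal to mean demand plus $\kappa\sigma n^\alpha$, and optimized $\kappa$ and $\alpha$ for independent normal demand. Their "2-plus" guarantee compares upper and lower bounds for that restricted problem. This leaves the value of the approach itself undetermined. How much does a pre-planned safety stock lose against a policy that uses all available information? Does the loss grow with the horizon, the lead time, or the dependence between demands?

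We answer these questions in the supply model of [13], where deliveries are not constrained in sign. Let $p$ be the lost-sales penalty and $\eta p$ the largest cost of holding a unit through a lead time. With lead time $\tau$ and constant holding cost $h$, this means $\eta=(\tau+1)h/p$. Suppose that future forecast errors are independent of current information. Our main result is that a base-stock rule, with safety stocks given by one convex program in $N$ variables for $N$ periods, costs at most

$$\rho(\eta):=\frac{1}{1-e^{-1/(1+\eta)}}\ \le\ \frac{e}{e-1}+\eta$$

times the optimum. Demands need only have finite means, and the errors may depend on one another arbitrarily. For example, $\rho(0.1)<1.68$. As $\eta\to0$ the bound tends to $e/(e-1)\approx1.582$, and we show that this constant cannot be improved.

The bound $\rho(\eta)$ is weak when $\eta$ is large. For that case we assume independent forecast revisions, and allow a pre-planned cap on the supply in each interval of periods. The loss is then at most a factor 10, for all horizons, lead times and costs.

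Finally, for stationary errors and $p\ge 2h$, the optimal cost per period is $h$ times the expected maximum of about $p/(2h)$ consecutive forecast errors, up to a multiple of the standard deviation of that maximum. For normal demand this determines when lost-sales and backorder costs agree as $p$ and $\tau$ grow together.

### 1.1 Related Work

Karlin and Scarf [11] showed that base-stock policies are not optimal under lost sales with a lead time. Zipkin [20] compares many heuristics. For i.i.d. demand, asymptotic optimality is known for base-stock policies as the penalty grows, under a tail condition [9], and for constant orders as the lead time grows [6, 19]. Capped base-stock policies [18] and projected inventory level policies [17] address both limits.

The closest worst-case result is that of Levi, Janakiraman and Nagarajan [12]. Their dual-balancing policy has ratio 2 for independent demand and for certain correlated models, including AR(1). It recomputes conditional expected costs in every period, respects nonnegativity of orders, and needs no bound on $\eta$. Our ratio is below 2 whenever $\eta\le0.44$. The two guarantees can be compared directly in the i.i.d. average-cost model and in the high-volume limit.

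For continuous review with Poisson demand, Hu [8] recently obtained a tight factor $\sqrt2$ for base stock, and Tong and Xu [16] improved the known asymptotic guarantees. Hu's constant is better than ours in that model. We know of no earlier constant-factor comparison of pre-planned safety stocks with the adaptive optimum under general dependent demand.

Our proofs borrow several ideas. The cost identity in Section 3.1 is in the spirit of [9, 10]. Lemma 1 combines local-ratio weight reduction for interval scheduling [2] with the argument behind Garsia's inequalities for increasing processes [5]. It can be read as a correlation-gap bound, in the sense of [1], for dependent intervals. The lower-bound example uses the structure of the last-success problem [3]. The Jensen step in Section 4.1 follows [19].

### 1.2 Paper Organization

Section 2 gives the model and the probabilistic inequality on which the main result rests. Section 3 proves the guarantee for base-stock rules and its tightness. Section 4 treats arbitrary lead times and the comparison with backorders. Section 5 concludes.

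## 2. Problem Formulation and Preliminaries

### 2.1 Performance Measures and Information

There are $N$ periods with integrable demands $D_n$. Write $X_n=D_1+\dots+D_n$.

Let $\mathcal F_n$ be the information available when the delivery for period $n$ is committed. These $\sigma$-fields increase in $n$. We take $\mathcal F_0$ to be trivial and $\mathcal F_{N+1}$ to contain everything, and write $\mathsf E_n=\mathsf E[\,\cdot\mid\mathcal F_n]$. The demands $D_1,\dots,D_{r_n}$ are $\mathcal F_n$-measurable, where $0\le r_n<n$ is deterministic and nondecreasing. The *window* of period $n$ is

$$I_n=\{r_n+1,\dots,n\}.$$

A constant lead time $\tau$ corresponds to $r_n=(n-\tau-1)^+$.

A *policy* is a sequence of integrable cumulative supplies $f_n$, with $f_0=0$ and $f_n$ measurable with respect to $\mathcal F_n$. As in [13], net demand, cumulative lost sales and inventory are

$$S_n=X_n-f_n,\qquad L_n=\max_{0\le j\le n}S_j,\qquad H_n=L_n-S_n .$$

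Equivalently, $H_n=(H_{n-1}+f_n-f_{n-1}-D_n)^+$. A negative delivery is a withdrawal, and any part of it that cannot be met is charged as a lost sale.

For $p>0$ and $h_n>0$, define

$$J(f)=\sum_{n=1}^N h_n\mathsf EH_n+p\,\mathsf EL_N,\qquad V^*=\inf_fJ(f),\qquad \eta=\frac1p\max_j\sum_{n:\,j\in I_n}h_n .$$

A unit production cost $c<p$ can be included, up to the constant $c\,\mathsf EX_N$, by replacing $p$ with $p-c$ and $h_N$ with $h_N+c$.

The forecast errors are

$$Y_{j,n}=(X_n-X_j)-\mathsf E_n(X_n-X_j),\qquad Y_n=Y_{0,n}.$$

Since $f_n-f_j$ is $\mathcal F_n$-measurable, every policy satisfies

$$Y_{j,n}=(S_n-S_j)-\mathsf E_n(S_n-S_j),\qquad j\le n. \tag{1}$$

We use one of the following two assumptions.

**Assumption 1.** For each $n$, the $\sigma$-field $\mathcal G_n=\sigma(Y_m:m\ge n)$ is independent of $\mathcal F_n$.

**Assumption 2.** For each $k=1,\dots,N+1$, the revision vector $\xi_k=(\mathsf E_kX_j-\mathsf E_{k-1}X_j)_{j\le N}$ is independent of $\mathcal F_{k-1}$.

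Under Assumption 2, the $\sigma$-field $\mathcal H_n=\sigma(\xi_k:k>n)$ is independent of $\mathcal F_n$, and $Y_{j,m}$ is $\mathcal H_n$-measurable for $m\ge n$. So Assumption 2 implies Assumption 1.

Assumption 2 covers independent demands, linear time series with observed independent innovations, additive forecast evolution [7], and advance orders that are independent across booking periods [4]. It also covers all jointly normal demands and signals. Multiplicative and Markov-modulated models generally satisfy neither assumption.

### 2.2 Pre-Planned Rules

A *pre-planned rule* is specified by deterministic numbers $s_{j,n}\in(-\infty,\infty]$, $0\le j<n$, with at least one finite for each $n$. It sets

$$f_n=\min_{0\le j<n}\{f_j+\mathsf E_n(X_n-X_j)+s_{j,n}\}. \tag{2}$$

Thus the supply in each interval $(j,n]$ is capped by the forecast for that interval plus a safety stock fixed in advance. Running the rule requires only point forecasts. Caps of this kind go back to Morton [15]. The plans of [13] arise when no information arrives and only $s_{0,n}=\kappa\sigma n^\alpha$ is finite.

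Taking $s_{j,n}=s_n$ for $j\le r_n$, and $s_{j,n}=\infty$ otherwise, gives the *base-stock rule*

$$f_n=\mathsf E_nX_n-L_{r_n}+s_n. \tag{3}$$

It sets the inventory position to the forecast of demand in $I_n$ plus $s_n$.

The sign convention does not matter at high volume.

**Proposition 1.** *Fix a policy $f$. Add $\mu$ to every demand, and use the policy $\hat f_n=\max_{0\le j\le n}(f_j+j\mu)$, whose deliveries are nonnegative. As $\mu\to\infty$, its cost is at most $J(f)+o(1)$.*

*Proof.* The policy $f_n+n\mu$ has cost $J(f)$ for the shifted demand. Raising it to $\hat f_n$ does not increase any $L_n$. It therefore increases $H_n$ by at most $\max_{j\le n}(f_j-f_n-(n-j)\mu)$. The mean of this quantity tends to zero by dominated convergence. ∎

The shift does not change $V^*$, and $V^*$ is a lower bound for policies with nonnegative deliveries. Hence our finite-horizon guarantees hold, up to an additive $o(1)$, when deliveries must be nonnegative and $\mu\to\infty$.

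### 2.3 An Inequality for Dependent Intervals

For a vector $\ell$, write $\ell(I)=\sum_{j\in I}\ell_j$. In the next lemma, $\ell$ may depend on all the randomness.

**Lemma 1.** *Let $\mathcal G_1\supseteq\dots\supseteq\mathcal G_N$ be $\sigma$-fields. Let $q_n\in[0,1]$ and $y_n\ge0$ be integrable and $\mathcal G_n$-measurable, with*

$$\mathsf E[q(I_n)\mid\mathcal G_n]\le1\qquad\text{for all }n. \tag{4}$$

*Then, for every integrable random vector $\ell\ge0$ and every $\beta>0$,*

$$\mathsf E\Big[\beta\sum_j\ell_j+\sum_nq_n\big(y_n-\ell(I_n)\big)^+\Big]\ \ge\ (1-e^{-\beta})\,\mathsf E\sum_nq_ny_n .$$

*Proof.* Fix an integer $M\ge1$. For each $n$, create $\lfloor Mq_n\rfloor$ tokens with label $n$ and weight $y_n$. List the tokens in order of decreasing label, and let $n(i)$ be the label of token $i$. Write $i\to j$ if $i$ precedes $j$ in the list and $n(j)\in I_{n(i)}$.

A *pass* runs through the list and lowers the current weight $w_j$ of each token by

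$$g_j=\Big(w_j-\sum_{i\to j}g_i\Big)^+,\qquad\text{leaving}\qquad w_j'=\min\Big(w_j,\sum_{i\to j}g_i\Big).$$

Perform $R=\lfloor\beta M\rfloor$ passes, and let $\Gamma$ be the total weight removed. We bound $\Gamma$ from both sides.

*Lower bound in expectation.* By induction, the weights and reductions of tokens with label $n$ are $\mathcal G_n$-measurable in every pass. Let $W$ and $W'$ be the total weights before and after a pass. Then

$$W'\le\sum_ig_i\,\#\{j:i\to j\}\le M\sum_ig_i\,q(I_{n(i)}).$$

By (4), $\mathsf EW'\le M\,\mathsf E\sum_ig_i=M(\mathsf EW-\mathsf EW')$. Each pass thus multiplies the expected weight by at most $M/(M+1)$, and

$$\mathsf E\Gamma\ge\big(1-(1+1/M)^{-R}\big)\,\mathsf E\sum_n\lfloor Mq_n\rfloor y_n. \tag{5}$$

*Upper bound on each sample path.* Put $c_j=\ell(I_{n(j)})$. Split each reduction into its parts below and above $c_j$:

$$g_j=d_j+\big[(w_j-c_j)^+-(w_j'-c_j)^+\big],\qquad d_j=\min(w_j,c_j)-\min(w_j',c_j).$$

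Note that $0\le d_j\le g_j$. Over all passes, the bracketed terms for token $j$ telescope to at most $(y_{n(j)}-c_j)^+$.

We claim that $\sum_jd_j\le\sum_t\ell_t$ in each pass. If $d_j>0$, then $w_j'=\sum_{i\to j}g_i<c_j$, so

$$d_j+\sum_{i\to j}d_i\le d_j+w_j'\le c_j. \tag{6}$$

Select the last token $j$ with $d_j>0$. Delete it, all later tokens, and all $i$ with $i\to j$. By (6), the deleted tokens contribute at most $\ell(I_{n(j)})$. Every remaining token $i$ has $r_{n(i)}\ge n(j)$, so its window lies to the right of $I_{n(j)}$. Repeating this step selects pairwise disjoint windows, which proves the claim. Therefore

$$\Gamma\le R\sum_t\ell_t+\sum_n\lfloor Mq_n\rfloor\big(y_n-\ell(I_n)\big)^+. \tag{7}$$

Combine (5) and (7), divide by $M$, and let $M\to\infty$. ∎

## 3. Estimating the Cost of Base-Stock Rules

We first bound the cost of rule (3) by a convex function of the safety stocks. We then use the dual of that convex program to bound the cost of every policy from below.

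### 3.1 An Upper-Bound Surrogate Problem

Call a set of periods a *packing* if their windows are pairwise disjoint. The empty set is a packing. Let $\mathcal P$ be the convex hull of the indicator vectors of packings, and define

$$\Lambda(y)=\max_{z\in\mathcal P}z\cdot y,\qquad \bar p=(1+\eta)p,\qquad U(s)=\sum_nh_ns_n+\bar p\,\mathsf E\Lambda(Y-s).$$

**Proposition 2.** *Rule (3) has $L_N=\Lambda(Y-s)$ and cost at most $U(s)$. The convex function $U$ attains its minimum $U^*$ over $s\ge0$, and*

$$U^*=\sup\Big\{\bar p\,\mathsf E[z\cdot Y]:\ z\text{ a random vector in }\mathcal P,\ \ \bar p\,\mathsf Ez_n\le h_n\text{ for all }n\Big\}. \tag{8}$$

*Proof.* Under (3), $S_n=L_{r_n}+Y_n-s_n$. Hence

$$L_n=\max\{L_{n-1},\,L_{r_n}+Y_n-s_n\}.$$

This is the recursion for the heaviest packing within $\{1,\dots,n\}$, so $L_N=\Lambda(Y-s)$. Also $\mathsf EH_n=s_n+\mathsf E(L_n-L_{r_n})$, because $\mathsf EY_n=0$. By the definition of $\eta$, we have $\sum_nh_n(L_n-L_{r_n})\le\eta pL_N$. This gives the cost bound.

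Problem (8) has a bounded linear objective on a convex set. Its $N$ linear constraints hold strictly at $z=0$. By Lagrange duality [14, Section 8.6], its value is the attained minimum over $s\ge0$ of

$$\sum_nh_ns_n+\bar p\,\sup_z\mathsf E[z\cdot(Y-s)],$$

where $z$ now ranges over all random vectors in $\mathcal P$. Maximizing on each sample path shows that this expression is $U(s)$. ∎

The recursion evaluates $\Lambda(Y-s)$, together with a subgradient, in $O(N)$ operations per sample path. So $U$ can be minimized by simulation, without a dynamic program over pipelines.

### 3.2 Comparison with an Arbitrary Policy

**Theorem 1.** *Under Assumption 1, $U^*\le\rho(\eta)V^*$. In particular, the base-stock rule whose safety stocks minimize $U$ over $s\ge0$ costs at most $\rho(\eta)V^*$.*

*Proof.* Let $z$ be feasible in (8), and put $q_n=\mathsf E[z_n\mid\mathcal G_n]$. All windows $I_m$ with $m\in I_n$ contain $r_n+1$, so $z(I_n)\le1$. Since $\mathcal G_m\supseteq\mathcal G_n$ for $m\le n$,

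$$\mathsf E[q(I_n)\mid\mathcal G_n]=\mathsf E[z(I_n)\mid\mathcal G_n]\le1 .$$

Thus $q$ satisfies (4).

Now take any policy, and put $\ell_n=L_n-L_{n-1}\ge0$ and $K_n=\mathsf E_nH_n\ge0$. The variable $L_{r_n}$ is $\mathcal F_n$-measurable, so $\mathsf E_nL_n\ge L_{r_n}$. By (1),

$$Y_n=L_n-H_n-\mathsf E_nL_n+K_n\le\ell(I_n)+K_n .$$

It follows that $K_n\ge(Y_n^+-\ell(I_n))^+$.

By Assumption 1, $q_n$ and $K_n$ are independent. Hence $\bar p\,\mathsf E[q_nK_n]=\bar p\,\mathsf Ez_n\,\mathsf EH_n\le h_n\mathsf EH_n$. Apply Lemma 1 with $y_n=Y_n^+$ and $\beta=1/(1+\eta)$:

$$J(f)\ge\bar p\,\mathsf E\Big[\beta\sum_j\ell_j+\sum_nq_nK_n\Big]\ge(1-e^{-\beta})\,\bar p\,\mathsf E\sum_nq_nY_n^+ .$$

Finally, $\mathsf E[q_nY_n^+]=\mathsf E[z_nY_n^+]\ge\mathsf E[z_nY_n]$, because $Y_n$ is $\mathcal G_n$-measurable. Take the supremum over $z$ and the infimum over $f$. ∎

The function $1/(1-e^{-\beta})-1/\beta$ is increasing, so on $(0,1]$ it is at most $1/(e-1)$. This gives $\rho(\eta)\le e/(e-1)+\eta$.

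### 3.3 Tightness

The limiting constant cannot be improved, even by using the whole class (2).

**Theorem 2.** *For every $\delta>0$ there is an instance with nonnegative demands and $\eta<\delta$, satisfying Assumption 1, in which every pre-planned rule costs at least $\big(\frac e{e-1}-\delta\big)$ times as much as a certain policy with positive cost and nonnegative deliveries.*

*Proof.* Fix $k\ge2$ and put $N=k+1$ and $\theta=1-1/k$. In each of the periods $2,\dots,N$, a signal occurs independently with probability $1/k$. Let $\nu$ be the last period with a signal, with $\nu=1$ if there is none. Let $A$ be an independent event of probability $\varepsilon\in(0,1/N)$. If $A$ occurs, one unit is demanded in period $\nu$. There is no other demand.

Let $\mathcal F_n$ be generated by the signals up to $n$, and let $r_n=0$. Then $X_n$ is the indicator that $A$ occurs and no signal comes after $n$. So $(X_m)_{m\ge n}$ is independent of $\mathcal F_n$, and Assumption 1 holds. Set $h_n=p\varepsilon\,\mathsf P(\nu=n)$, which gives $\eta=\varepsilon$.

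Consider the policy that delivers one unit at the first signal. It loses a sale only if $A$ occurs and there is no signal. Its cost is positive and at most

$$p\varepsilon\theta^k+p\varepsilon\sum_{n=2}^N\frac{\theta^{N-n}}{k}\,(1-\theta^{n-1})=p\varepsilon(1-\theta^k).$$

Now consider a pre-planned rule. All forecasts in (2) lie in $[0,\varepsilon]$. By induction, $g_n\le f_n\le g_n+n\varepsilon$, where $g_0=0$ and $g_n=\min_{j<n}(g_j+s_{j,n})$ is deterministic. Off $A$ we have $H_n\ge g_n^+$. On $A\cap\{\nu=n\}$ we have $L_N\ge(1-N\varepsilon-g_n)^+$. Therefore

$$J(f)\ge\sum_nh_n\big[(1-\varepsilon)g_n^++(1-N\varepsilon-g_n)^+\big]\ge p\varepsilon(1-\varepsilon)(1-N\varepsilon).$$

Let $\varepsilon\to0$ and then $k\to\infty$. ∎

This example uses period-dependent holding costs and does not satisfy Assumption 2.

### 3.4 Case of I.I.D. Demand

In the classical model no high-volume limit is needed.

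**Corollary 1.** *Let demands be i.i.d. and nonnegative with finite mean. Let the lead time be $\tau$ and the holding cost $h$, and require orders to be nonnegative. The infimum of the long-run average cost over constant base-stock levels is at most $\rho\big((\tau+1)h/p\big)$ times the optimal long-run average cost.*

*Proof.* Let $\mu=\mathsf ED_1$. With constant $s_n=b\ge0$, rule (3) delivers $\mu+b$ in period 1 and $\mu$ in each of the next $\tau$ periods. After that it reorders what was sold. It is thus the usual base-stock policy with level $(\tau+1)\mu+b$, and its orders are nonnegative. Let $C(b)$ be its long-run average cost. A different initial pipeline changes only finitely many steps of the recursion for $L_n$, and does not affect $C(b)$.

The errors $Y_n$ are stationary for $n>\tau$. Let $F(s_1,\dots,s_k)$ be the expected weight of the heaviest packing in $k$ consecutive such periods, with these safety stocks. This function is convex and nonincreasing. Cutting the horizon into blocks of length $k$ gives

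$$C(b)\le hb+\bar p\,F(b,\dots,b)/k.$$

For $s\in[0,\infty)^N$, consider the $M=N-k-\tau+1$ blocks $\{a+1,\dots,a+k\}$ with $\tau\le a\le N-k$. Packings in blocks whose values of $a$ agree modulo $k+\tau$ can be combined. With $b=\sum_ns_n/M$, convexity and monotonicity give

$$(k+\tau)\,\mathsf E\Lambda(Y-s)\ge\sum_aF(s_{a+1},\dots,s_{a+k})\ge M\,F(b,\dots,b).$$

Hence $U(s)\ge\frac{Mk}{k+\tau}C(b)$. Apply Theorem 1, divide by $N$, and let $N\to\infty$ and then $k\to\infty$. ∎

## 4. Cost Minimization for Arbitrary Lead Times

### 4.1 Rules with Occasional Reviews

We now remove the dependence on $\eta$. The rule applies all the caps only in certain review periods. Between reviews it supplies the forecast plus a fixed safety-stock curve.

Put $T_n=h_1+\dots+h_n$. For $\omega\in[0,2p)$, the *review set* $\mathcal R_\omega$ consists of $0$ and all $n$ for which $(T_{n-1},T_n]$ meets $\omega+2p\mathbb Z$. There are at most $N+1$ distinct review sets.

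Given a review set $\mathcal R$ and $a\in\mathcal R$, let $B_a$ be the set of periods strictly between $a$ and the next element of $\mathcal R\cup\{N+1\}$. Then

$$\sum_{n\in B_a}h_n\le2p. \tag{9}$$

A *review rule* is a rule (2) of the following form. For $b\in\mathcal R$, all $s_{j,b}$ are finite. For $n\in B_a$, only $s_{a,n}$ is finite.

At a review, (2) gives $S_j-S_b\le s_{j,b}-Y_{j,b}$. For $n\in B_a$, it gives $S_n=S_a+Y_{a,n}-s_{a,n}$. Consequently $\mathsf EH_n\le\bar H_n$, where $\bar H_0=0$ and

$$\bar H_b=\mathsf E\max_{j<b}(s_{j,b}-Y_{j,b})^+\quad(b\in\mathcal R),$$

$$\bar H_n=\bar H_a+s_{a,n}+\mathsf E\max_{m\in B_a}(Y_{a,m}-s_{a,m})^+\quad(n\in B_a).$$

So the cost of the rule is at most $\bar J=\sum_nh_n\bar H_n+p\,\mathsf EL_N$. By induction, each $f_n$ is concave in the finite caps. Hence $L_N$ and $\bar J$ are convex in them, and minimizing $\bar J$ over review rules amounts to at most $N+1$ convex programs.

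**Theorem 3.** *Under Assumption 2, the infimum of $\bar J$ over review rules is at most $10V^*$.*

*Proof.* Fix any benchmark policy and mark its quantities with a star. Put

$$K_n=\mathsf E_nH_n^*,\qquad u_n=\mathsf EH_n^*,\qquad\lambda_n=\mathsf EL_n^*,\qquad\bar S_n=\lambda_n-u_n,\qquad G=\sum_nh_nu_n .$$

For uniform $\omega$, we have $\mathsf P(n\in\mathcal R_\omega)\le h_n/(2p)$ when $n\ge1$. We can therefore choose $\mathcal R$ with

$$2p\sum_{a\in\mathcal R}u_a\le G. \tag{10}$$

Take $s_{j,b}=\bar S_j-\bar S_b$ at reviews, and $s_{a,n}=4u_n$ for $n\in B_a$.

For $n\in\{a\}\cup B_a$, let $\Theta_n=H_a^*+L_n^*-L_a^*$ and $\theta_n=\mathsf E\Theta_n$. Both are nonnegative and nondecreasing within the block. Denote their last values in the block by $\bar\Theta_a$ and $\bar\theta_a$. Then

$$\sum_{a\in\mathcal R}\bar\theta_a\le\lambda_N+\sum_{a\in\mathcal R}u_a. \tag{11}$$

Since $S_n^*-S_a^*=\Theta_n-H_n^*$, identity (1) gives

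$$Y_{a,n}\le\Theta_n+K_n. \tag{12}$$

Maxima over an empty block are taken to be zero.

*Step 1: inventory at reviews.* By (1), $H_b^*=\max_{j\le b}\{\mathsf E_b(S_j^*-S_b^*)-Y_{j,b}\}$. Condition on $\mathcal H_b$, which is independent of $\mathcal F_b$, and apply Jensen's inequality. This gives

$$u_b\ge\mathsf E\max_{j\le b}\{\bar S_j-\bar S_b-Y_{j,b}\}=\bar H_b .$$

*Step 2: inventory between reviews.* For $\alpha>1$, let $R_a(\alpha)=\max_{n\in B_a}(Y_{a,n}-\alpha u_n)^+$. Fix $y\ge0$. The event that $n$ is the *last* index in $B_a$ with $Y_{a,n}-\alpha u_n>y$ belongs to $\mathcal H_n$. It is therefore independent of $\{K_n\le\alpha u_n\}$, which has probability at least $1-1/\alpha$. When both events occur, (12) gives $\bar\Theta_a>y$. Summing over $n$ and integrating over $y$, we obtain

$$\mathsf ER_a(\alpha)\le\frac{\alpha}{\alpha-1}\,\bar\theta_a. \tag{13}$$

Thus $\bar H_n\le u_a+4u_n+\frac43\bar\theta_a$ for $n\in B_a$. Together with Step 1 and (9)–(11), this yields

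$$\sum_nh_n\bar H_n\le4G+2p\sum_a\Big(u_a+\frac43\bar\theta_a\Big)\le\frac{19}3G+\frac83p\lambda_N. \tag{14}$$

*Step 3: later revisions of a block.* Define

$$Q_a=\max_{n\in B_a,\ n\le t\le N+1}\big(\mathsf E_tY_{a,n}-3u_n-\theta_n\big)^+ .$$

Let $Q_a'$ be the same maximum with $2\theta_n$ in place of $\theta_n$, so that $Q_a\le Q_a'+\bar\theta_a$. We bound $Q_a'$ by the argument of Ottaviani's inequality.

For $t\ge n$, the remainder $\Delta=Y_{a,n}-\mathsf E_tY_{a,n}$ equals $\mathsf E[Y_{a,n}\mid\mathcal H_t]$. It has mean zero and is independent of $\mathcal F_t$. By (12), $\Delta\le\mathsf E[\Theta_n\mid\mathcal H_t]+u_n$. Hence

$$\mathsf E(u_n-\Delta)^+=u_n+\mathsf E(\Delta-u_n)^+\le u_n+\theta_n .$$

Markov's inequality now gives $\mathsf P(\Delta\ge-u_n-2\theta_n)\ge\frac12$.

On $\{Q_a'>y\}$, choose the first $t$, and then the least $n$, at which the level $y\ge0$ is exceeded. The event that a given pair $(t,n)$ is chosen lies in $\mathcal F_t$. With conditional probability at least $\frac12$, we then have $Y_{a,n}-2u_n>y$. So $\mathsf EQ_a'\le2\mathsf ER_a(2)\le4\bar\theta_a$ by (13), and

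$$\mathsf EQ_a\le5\bar\theta_a. \tag{15}$$

*Step 4: lost sales.* Let $\tilde S_n=S_n-\bar S_n$ for our rule. Put $M_0=0$, and let $M_t=\max_{j<t}\mathsf E_t\tilde S_j$ for positive $t\in\mathcal R\cup\{N+1\}$. The definition of the rule gives

$$\mathsf E_a\tilde S_a=M_a\quad(a\in\mathcal R),\qquad\tilde S_n=\tilde S_a+Y_{a,n}-3u_n-\theta_n\quad(n\in B_a).$$

Consequently $M_t\le\max_{a\in\mathcal R,\,a<t}(\mathsf E_t\tilde S_a+Q_a)$.

Both $f_a$ and $f_a^*$ are $\mathcal F_a$-measurable. With the convention $L_{N+1}^*=L_N^*$, it follows that

$$\mathsf E_t\tilde S_a-M_a=\mathsf E_tS_a^*-\mathsf E_aS_a^*\le\mathsf E_tL_t^*-\mathsf E_aL_a^*+K_a .$$

Induction on $t$ now gives

$$M_t\le\mathsf E_tL_t^*+\sum_{a\in\mathcal R,\,a<t}(K_a+Q_a).$$

Also $L_N\le M_{N+1}+\lambda_N$, since $\bar S_j\le\lambda_N$. By (15), (11) and (10),

$$p\,\mathsf EL_N\le p\Big(2\lambda_N+\sum_a(u_a+5\bar\theta_a)\Big)\le7p\lambda_N+3G .$$

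Adding (14), we get $\bar J\le\frac{28}3G+\frac{29}3p\lambda_N\le10J(f^*)$. The benchmark was arbitrary. ∎

### 4.2 Comparison of Lost-Sales and Backorder Models

We now take an infinite horizon with $h_n=h$. Let $v$ be the infimum over policies of the upper limit of $J/N$ as $N\to\infty$.

**Theorem 4.** *Suppose that Assumption 1 holds, that $p\ge2h$, and that $(Y_n)_{n\ge n_0}$ is stationary with finite variance for some $n_0$. Put $k=\lfloor p/(2h)\rfloor+1$. Let $m$ and $\varsigma$ be the mean and standard deviation of the maximum of $k$ consecutive terms of this sequence. Then*

$$m-\tfrac32\varsigma\ \le\ v/h\ \le\ m+\tfrac52\varsigma .$$

*Proof.* If $\varsigma=0$, replace it below by an arbitrarily small positive number. Let $\Delta$ be the maximum minus its mean, so that $\mathsf E\Delta^+=\mathsf E\Delta^-\le\varsigma/2$.

For the upper bound, use the pre-planned rule $f_n=\mathsf E_nX_n-\delta n$ with $\delta=\varsigma/(2k)$. Then

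$$\mathsf EH_n=\mathsf E\max_{j\le n}\{Y_j-\delta(n-j)\},\qquad\mathsf EL_N=\delta N+\mathsf EH_N.$$

Group the indices backward from $n$ into blocks of length $k$. The contribution of indices $j<n_0$ vanishes as $n\to\infty$, so

$$\limsup_n\mathsf EH_n\le m+\sum_{i\ge0}\mathsf E(\Delta-i\varsigma/2)^+\le m+\mathsf E\Delta^++\frac{\mathsf E\Delta^2}{\varsigma}\le m+\tfrac32\varsigma .$$

Since $p\delta\le h\varsigma$, the upper bound follows.

For the lower bound, fix an integer $B$ and a period $b\ge n_0+Bk$. Scan $Y_b,Y_{b-1},\dots$ in blocks of length $k$, numbered $0,\dots,B-1$. Stop at the first term that is at least $m-(i+1)\varsigma$, where $i$ is its block number. If there is none, stop at $b-Bk$ and assign block number $B$. Let $T$ be the stopping period and $\iota$ its block number. Then

$$\mathsf E\iota\le\sum_{i\ge1}\mathsf P(\Delta<-i\varsigma)\le\tfrac12,\qquad\mathsf E(b-T)\le k-1+\tfrac k2\le\frac ph .$$

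Moreover,

$$\mathsf EY_T\ge m-\tfrac32\varsigma-\mathsf E\big[(m-Y_{b-Bk})^+;\ \iota=B\big].$$

The last term tends to zero as $B\to\infty$, because $\mathsf P(\iota=B)\le1/(2B)$.

Take any policy, with $u_n=\mathsf EH_n$ and $\lambda_n=\mathsf EL_n$. The event $\{T=n\}$ is independent of $\mathcal F_n$, so (1) gives

$$\lambda_b\ge\mathsf ES_T=\mathsf EY_T+\sum_n\mathsf P(T=n)(\lambda_n-u_n).$$

The law of $(b-T,Y_T)$ does not depend on $b$. Summing over $n_0+Bk\le b\le N$ gives

$$(N-n_0-Bk+1)\,\mathsf EY_T\le\sum_{n\le N}u_n+\mathsf E(b-T)\,\lambda_N\le J/h .$$

Divide by $N$, and let $N\to\infty$ and then $B\to\infty$. ∎

Suppose now that the errors are jointly normal with variance $\sigma^2>0$. The Gaussian Poincaré inequality gives $\varsigma\le\sigma$. In the backorder model with penalty $p$, each period is a separate newsvendor problem, and the optimal average cost is

$$v^B=h\sigma\,\frac{\phi(z)}{\bar\Phi(z)}=h\sigma\Big(\sqrt{2\log(p/h)}+O(1)\Big),\qquad\bar\Phi(z)=\frac h{p+h}.$$

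Here $\phi$ and $\bar\Phi$ are the standard normal density and tail function. Since $0\le m\le\sigma\sqrt{2\log k}$, Theorem 4 gives, with a universal implied constant,

$$\frac v{v^B}=\frac{m}{\sigma\sqrt{2\log(p/h)}}+O\Big(\frac1{\sqrt{\log(p/h)}}\Big). \tag{16}$$

As $p/h\to\infty$, the two costs are therefore equivalent exactly when the expected maximum of the errors is asymptotic to that of independent errors.

For i.i.d. normal demand with lead time $\tau$, put $d=\lceil k/(\tau+1)\rceil$. Among $k$ consecutive errors, $d$ are independent. The $k$ errors also split into $d$ groups of at most $\tau+1$ consecutive terms. Each group maximum has mean $O(\sigma)$ by Doob's inequality, and is subgaussian at scale $\sigma$ by Gaussian concentration. Thus $m=\sigma(\sqrt{2\log d}+O(1))$, and (16) yields the following.

**Corollary 2.** *For i.i.d. normal demand and deliveries of either sign, uniformly in $\tau\ge0$ and $p\ge2h$,*

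$$\frac v{v^B}=\sqrt{\Big(1-\frac{\log(\tau+1)}{\log(p/h)}\Big)^+}+O\Big(\frac1{\sqrt{\log(p/h)}}\Big).$$

Large-penalty equivalence was obtained for a fixed lead time in [9] and for a fixed horizon in [13]. In this model it persists as $p/h\to\infty$ if and only if $\log(\tau+1)=o(\log(p/h))$.

## 5. Conclusions

In high-volume lost-sales systems whose future forecast errors are independent of current information, fixing safety stocks in advance costs at most a factor $\rho(\eta)$. The worst-case factor tends to exactly $e/(e-1)$ as $\eta\to0$. With independent forecast revisions, the factor is at most 10 for all lead times and costs.

Three questions remain open. We have not determined the best constant for fixed $\eta>0$. We have not determined it under Assumption 2, where the factor 10 is not optimized. For correlated demand with nonnegative orders, our guarantees are proved only in the high-volume limit.

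## References

1. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.* 60 (2012).
2. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM* 48 (2001).
3. F. T. Bruss. Sum the odds to one and stop. *Ann. Probab.* 28 (2000).
4. G. Gallego, Ö. Özer. Integrating replenishment decisions with advance demand information. *Management Sci.* 47 (2001).
5. A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, 1973.
6. D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, M. S. Squillante. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* 41 (2016).
7. D. C. Heath, P. L. Jackson. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Trans.* 26 (1994).
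8. M. Hu. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576 (2026).
9. W. T. Huh, G. Janakiraman, J. A. Muckstadt, P. Rusmevichientong. Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* 55 (2009).
10. G. Janakiraman, R. O. Roundy. Lost-sales problems with stochastic lead times: convexity results for base-stock policies. *Oper. Res.* 52 (2004).
11. S. Karlin, H. Scarf. Inventory models of the Arrow–Harris–Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.
12. R. Levi, G. Janakiraman, M. Nagarajan. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* 33 (2008).
13. Y. Lu, M. S. Squillante, D. D. Yao. Matching supply and demand in production-inventory systems: asymptotics and optimization. arXiv:1501.07141 (2015).
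14. D. G. Luenberger. *Optimization by Vector Space Methods.* Wiley, 1969.
15. T. E. Morton. Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Rev.* 11 (1969).
16. W. Tong, Y. Xu. Improved asymptotic approximation guarantees for continuous-review lost-sales and dual-sourcing inventory models. arXiv:2611.24889 (2026).
17. W. van Jaarsveld, J. Arts. Projected inventory level policies for lost sales inventory systems: asymptotic optimality in two regimes. arXiv:2101.07519 (2021).
18. L. Xin. Understanding the performance of capped base-stock policies in lost-sales inventory models. *Oper. Res.* 69 (2021).
19. L. Xin, D. A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* 64 (2016).
20. P. Zipkin. Old and new methods for lost-sales inventory systems. *Oper. Res.* 56 (2008).
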